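# The Per-Task Sample Complexity of Agnostic Metalearning via Locally Certifiable Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metalearner receives $n$ labeled examples from each of many tasks. It must choose a representation on which new tasks are solved well by a simple classifier, called the head. In the realizable case, $k+2$ examples per task suffice for halfspaces over a $k$-dimensional linear representation, at any accuracy. We determine what is needed in the agnostic case when the number of tasks is unlimited. For heads of VC dimension $d$ and excess error $\epsilon$, the worst-case answer is $\Theta(d/\epsilon^2)$ examples per task, with no logarithmic gap, once $d$ exceeds a threshold of size $\epsilon^{-o(1)}$. This is the cost of learning the head of each task on its own. For halfspaces over linear representations the answer is $\widetilde\Theta(k/\epsilon^2)$ once $k\ge \mathrm{polylog}(1/\epsilon)$. Both converses come from two task distributions that have different optimal errors but generate $n$-example datasets with exactly the same law. As a consequence, no bias correction improves on the worst-case bias of the training error by more than a constant factor.

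## I. Introduction

Many learning systems are trained on a large number of related tasks, such as one task per user, each of which supplies little data. A standard model for this situation assumes that the tasks share a representation $h$ and differ in the head $f$ applied to it [1]–[3]. The goal of *metalearning* is to find a representation that works well, on average, for a fresh task. New tasks are often easier to obtain than more data from an existing one, so it matters how small the tasks can be.

Aliakbarpour *et al.* [4] ask for the minimum number of examples per task that makes distribution-free metalearning possible with finitely many tasks. For halfspaces over a $k$-dimensional linear representation, they show that $k+2$ is the answer in the realizable case. This is far too few examples to learn any single task. In the agnostic case they prove that $O((d+\log(1/\epsilon))/\epsilon^2)$ examples per task suffice, where $d$ is the VC dimension of the heads, and they give no matching converse. We know of no lower bound in the literature beyond the realizable one and the bound $\Omega(1/\epsilon)$ that follows from classical moment matching [5], [6].

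There is reason to expect savings. Given $n$ tosses of each of many coins, the distribution of their biases can be learned to accuracy $1/n$, although each bias is known only to accuracy $1/\sqrt n$ [5]. Moreover, the usual $\Omega(d/\epsilon^2)$ lower bounds for agnostic learning do not apply. They show that two datasets have *close* laws, and a metalearner with enough tasks detects any nonzero difference between laws. A converse for metalearning needs laws that are *equal*.

In this paper we construct such laws at the optimal sample size. Exact indistinguishability of this kind is dual to approximate degree [7]. The closest technical work is the recursive degree amplification of Bun and Thaler [8], together with Sherstov's constant-width DNF formulas of approximate degree $\Omega(N^{1-\delta})$ [9]. Jayaram *et al.* [10] recently used these formulas to prove lower bounds for embeddings. For a tight bound here, the formulas fall short in three ways. The degree must be linear in $N$. A negative input must violate a constant fraction of every term. The logarithm of the number of terms must be proportional to their width. We follow the recursive plan of [8], [9], with a new round that achieves all three properties.

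The **main results** are the following.

- For $d\ge(\log\frac1\epsilon)^{C\log\log\log(1/\epsilon)}$, there is a class of at most $2^d$ heads for which choosing between two representations requires $\Omega(d/\epsilon^2)$ examples per task, however many tasks are available (Theorem 1). The upper bound of [4] is therefore optimal up to a constant factor.

- In the same regime, every estimator of the optimal error from $n$ examples has worst-case bias $\Omega(\sqrt{d/n})$, whatever its variance (Corollary 1).

- For halfspaces over all linear maps into $\mathbb R^k$, the number of examples needed per task is $k/\epsilon^2$ up to a factor $\mathrm{polylog}(1/\epsilon)$, whenever $k\ge\mathrm{polylog}(1/\epsilon)$. For fixed large $k$, it is at least $\epsilon^{-2+k^{-\Omega(1)}}$ (Theorem 2 and Corollary 2).

Section II defines the problem. Section III reduces the converses to the construction of indistinguishable task priors. Section IV builds the encoding behind these priors. Sections V and VI apply it to VC classes and to halfspaces. All proofs are in the appendices.

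## II. Background & Notation

Let $\mathcal H$ be a class of representations $h:\mathcal X\to\mathcal Z$, and let $\mathcal F$ be a class of heads $f:\mathcal Z\to\{\pm1\}$. A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and a *metadistribution* $\mathcal Q$ is a distribution over tasks. The error of a representation is
$$\mathrm{err}(\mathcal Q,h)\triangleq\mathbb E_{P\sim\mathcal Q}\ \inf_{f\in\mathcal F}P\big(f(h(x))\ne y\big).$$
The metalearner sees $n$ i.i.d. examples from each of $T$ tasks, which are drawn independently from $\mathcal Q$.

**Definition 1 (Per-Task Sample Complexity).** The number $n^*(\mathcal H,\mathcal F,\epsilon)$ is the least $n$ for which there are a finite $T$ and a randomized algorithm with the following guarantee. For every $\mathcal Q$, with probability at least $2/3$, the algorithm outputs $\hat h\in\mathcal H$ such that $\mathrm{err}(\mathcal Q,\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(\mathcal Q,h)+\epsilon$.

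This is proper agnostic metalearning in the sense of [4]. We write $\mathcal H_{p,k}$ for the linear maps $\mathbb R^p\to\mathbb R^k$. We write $\mathcal F_k$ for the halfspaces $z\mapsto\mathrm{sign}(\langle a,z\rangle-a_0)$ on $\mathbb R^k$, with $\mathrm{sign}(0)=1$.

Aliakbarpour *et al.* [4, Section 5.3] score each representation by its minimum training error on each task. They prove
$$n^*(\mathcal H,\mathcal F,\epsilon)=O\!\left(\frac{\mathrm{VC}(\mathcal F)+\log(1/\epsilon)}{\epsilon^2}\right)\tag{1}$$
whenever these scores have finite pseudodimension. This covers every finite $\mathcal H$, as well as the pair $(\mathcal H_{p,k},\mathcal F_k)$.

Logarithms are in base two. The symbols $c,C,\epsilon_0$ denote positive absolute constants, which may change between statements.

## III. Indistinguishable Task Priors

For a distribution $P$ on $\mathcal Z\times\{\pm1\}$, define
$$\mathrm{cor}(P)\triangleq\sup_{f\in\mathcal F}\mathbb E_P[y f(z)].$$
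The best head has error $(1-\mathrm{cor}(P))/2$. We call $P$ *balanced* if $\mathbb E_P[y]=0$. The next example shows how pooling many tasks can help.

**Example 1 (Two Heads).** Let $\mathcal Z=\{\pm1\}$, with heads $z\mapsto z$ and $z\mapsto-z$. Then $\mathrm{cor}(P)=|\theta|$, where $\theta=\mathbb E_P[yz]$. Some polynomial of degree $n$ approximates $|\theta|$ within $O(1/n)$ on $[-1,1]$ [11], and it has an unbiased estimator from $n$ examples. Averaging this estimator over tasks metalearns any finite $\mathcal H$ with $O(1/\epsilon)$ examples per task.

To exclude every estimator of this type, we use the following object.

**Definition 2 (Twin Priors).** Let $\Pi_0,\Pi_1$ be finitely supported priors over balanced, finitely supported distributions on $\mathcal Z\times\{\pm1\}$. They are *$(n,\gamma)$-twins* for $\mathcal F$ if
$$\mathbb E_{\Pi_0}[P^{\otimes n}]=\mathbb E_{\Pi_1}[P^{\otimes n}]\qquad\text{and}\qquad\mathbb E_{\Pi_1}[\mathrm{cor}(P)]-\mathbb E_{\Pi_0}[\mathrm{cor}(P)]\ge\gamma .$$

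**Proposition 1 (Twins Give a Converse).** Suppose that $(n,\gamma)$-twins exist for $\mathcal F$.

(a) There is a class $\mathcal H$ of two representations such that $n^*(\mathcal H,\mathcal F,\epsilon)>n$ for all $\epsilon<\gamma/4$.

(b) If $\mathcal F=\mathcal F_k$ and $p\ge2k$, then $n^*(\mathcal H_{p,k},\mathcal F_k,\epsilon)>n$ for all $\epsilon<\gamma/8$.

The proof is in Appendix B. Part (b) requires more work because a linear map can mix two candidate representations.

It remains to construct twins. We will hide a bit in a long random string so that no small set of entries reveals it, while a short certificate can still prove its value. Maximizing over heads will then amount to searching for certificates.

## IV. A Locally Certifiable Encoding

### A. Building blocks

The first block stores a set in a list. The list usually contains exactly the members of the set, yet a few entries carry no information about it.

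**Lemma 1 (Private List).** Let $q$ be a sufficiently large power of two, and fix $q^{22}$ labels. For every set $S$ of labels there is a distribution $\mathrm{List}(S)$ on strings of length $q^{24}$, whose entries are labels or a blank $\bot$, with these properties.

(i) The joint law of any $q^5$ fixed entries does not depend on $S$.

(ii) For each label $\lambda$, with probability at least $1-5q^{-3}$, the label occurs in the string if and only if $\lambda\in S$.

The second block is a standard sparse random graph. Given $b$ partitions of $[L]$, their *incidence graph* joins each element to the $b$ blocks that contain it. Blocks of different partitions are different vertices.

**Lemma 2 (Sparse Partitions).** Let $b\le B$, and let $B$ divide $L$. There are $b$ partitions of $[L]$ into blocks of size $B$ such that every nonempty set of $v\le L/(10^4B^3)$ vertices of the incidence graph spans fewer than $3v/2$ edges.

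Appendix C proves both lemmas and the other statements of this section.

### B. The construction

The parameters are powers of two $D\ge2$ and $R\ge R_0$, where $R_0$ is a large absolute constant, together with powers of two $b_i\in[2^{12},2^{13}i^2]$ for $i\ge1$. Put
$$N=RD,\qquad A=2+\frac{\log D}{\log R},$$
and define
$$\rho_0=R,\qquad q_i=2^{\lfloor(\log\rho_{i-1})/100\rfloor},\qquad\rho_i=\rho_{i-1}q_i^2/b_i .$$
Let $\ell$ be the least integer with $\prod_{i\le\ell}q_i^5\ge D$. Set $K_i=q_i^5$ for $i<\ell$, and choose $K_\ell\le q_\ell^5$ so that $\prod_{i\le\ell}K_i=D$. Finally, let
$$D_i=\prod_{i<i'\le\ell}K_{i'},\qquad L_0=N,\qquad L_i=\frac{L_{i-1}}{b_iq_i^3}.$$
Thus $D_0=D$ and $D_\ell=1$. Appendix C verifies that, for $1\le i\le\ell$,
$$b_i\le q_i^{1/100},\qquad q_i^{1.005}\le q_{i+1}\le q_i^{1.1},\tag{2}$$
$$L_i\ge q_i^{96}D_i,\qquad L_iq_i^{100}\le RN,\qquad\ell=O(\log A).\tag{3}$$

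The encoding passes through strings $X^i\in\Sigma_i^{L_i}$, from level $\ell$ down to level $0$. The alphabets are $\Sigma_\ell=\{0,1\}$ and $\Sigma_{i-1}=([q_i^{21}]\times\mathbb F_{q_i})\cup\{\bot\}$. By (2), we may regard $\Sigma_i$ as a subset of $\mathbb F_{q_i}^{25}$ for $i\ge1$.

For each level $i\ge1$, fix $b_i$ distinct evaluation points $\alpha\in\mathbb F_{q_i}$. Fix also $b_i$ partitions of $[L_i]$ from Lemma 2, with block size $q_i^{21}$, and index them by these points.

**Definition 3 (Encoding).** To encode a bit $s$, set $X^\ell=(s,0,\dots,0)$. For $i=\ell,\dots,1$, obtain $X^{i-1}$ from $X^i$ using fresh randomness, as follows.

1. For each $j\in[L_i]$, independently draw a polynomial $u_j$ of degree at most $27$ over $\mathbb F_{q_i}$. Its top $25$ coefficients are $X^i_j$, and its three lowest coefficients are uniform. The values $u_j(\alpha)$ are the *shares* of entry $j$.
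2. Give the share $u_j(\alpha)$ the label $(\mathrm{rk}_\alpha(j),u_j(\alpha))$, where $\mathrm{rk}_\alpha(j)$ is the rank of $j$ within its block of partition $\alpha$.
3. For each block of each partition, independently draw a string from $\mathrm{List}(S)$, where $S$ is the set of labels of the shares in that block. Concatenate these strings to form $X^{i-1}$.

The output is $X=X^0\in\Sigma_0^N$.

Step 1 is ramp secret sharing [12], [13]. A round with $i<\ell$ multiplies the length by $b_iq_i^3$, and it multiplies the number of entries that can safely be read by $q_i^5$. The ratio of the two quantities therefore falls until it reaches $R$.

**Definition 4 (Certificate).** A *claim* at level $i$ is a statement "$X^i_j=\sigma$". At level $0$, a certificate for a claim is the claim itself. At level $i\ge1$, a certificate consists of:

- a polynomial $u$ of degree at most $27$ whose top coefficients are $\sigma$;
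- a set of $b_i-64$ evaluation points;
- for each chosen $\alpha$, a position in the list of the block that contains $j$ in partition $\alpha$, together with a certificate for the claim that this position holds $(\mathrm{rk}_\alpha(j),u(\alpha))$.

A certificate for a bit $s'$ is a certificate for the claim "$X^\ell_1=s'$".

A certificate for a bit is a tree of claims with $w\triangleq\prod_{i\le\ell}(b_i-64)$ leaves. The set of certificates does not depend on $X$. Only the truth of their leaves does.

### C. Properties of the encoding

**Proposition 2 (Privacy).** The joint law of any fixed set of fewer than $D$ entries of $X$ does not depend on $s$.

**Proposition 3 (Certificates).** Each bit has at most $R^w$ certificates. Moreover, for each $s$, the following two statements hold together with probability at least $0.99$.

(i) Some certificate for $s$ has $w$ distinct leaves, all of them true.

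(ii) Every certificate for $1-s$ has at least $\zeta w$ false leaves, where $\zeta=\prod_{i\le\ell}\big(1-\frac{90}{b_i-64}\big)>0$.

We call an encoding *sound* when (i) and (ii) hold.

A single encoding will supply the factor $1/\epsilon^2$. To obtain the factor $d$ or $k$, we tie many encodings together with a sparse system of linear equations, in the manner of [14].

**Lemma 3 (Many Copies).** Let $m$ be a positive multiple of $64$, and let $c_0=10^{-11}$. There is a linear map $\mathbb F_2^{m/8}\to\mathbb F_2^m$, each of whose outputs is a sum of eight distinct inputs, whose image $\mathcal C$ has the following properties.

Let $\mathbf X=(X^{(1)},\dots,X^{(m)})$ consist of independent encodings of the bits of a vector $\mathbf s$. Write $\mu_1$ for the experiment in which $\mathbf s$ is uniform on $\mathcal C$, and $\mu_0$ for the one in which it is uniform on $\mathbb F_2^m$.

(i) Any fixed set of at most $c_0mD$ entries of $\mathbf X$ has the same law under $\mu_0$ and $\mu_1$.

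(ii) Under $\mu_0$, the largest fraction of coordinates on which $\mathbf s$ agrees with a word of $\mathcal C$ has expectation at most $3/4$.

Call a family of distributions $P_{\mathbf X}$ on a fixed finite set *quadratic* if each probability is a sum of functions that each depend on at most two entries of $\mathbf X$. Each probability of $P_{\mathbf X}^{\otimes n}$ is then a sum of functions of at most $2n$ entries. Lemma 3(i) gives
$$\mathbb E_{\mu_0}[P_{\mathbf X}^{\otimes n}]=\mathbb E_{\mu_1}[P_{\mathbf X}^{\otimes n}]\qquad\text{for all }n\le c_0mD/2.\tag{4}$$

This is the first requirement of Definition 2. The next two sections design quadratic families that also meet the second.

## V. Converse Result for VC Classes

We place an encoding in the linear Fourier coefficients of a task on a Boolean cube, and let each head take a majority vote over the leaves of a certificate. A certificate with all leaves true then earns correlation of order $\sqrt{w/N}$. One copy therefore hides from $\Theta(N)=\Theta(w/\epsilon^2)$ examples and contributes $O(w)$ to $\log|\mathcal F|$. The factor $w$ cancels, which is why no logarithm is lost.

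**Lemma 4 (Twins for a Finite Class).** Let $\epsilon\le\epsilon_0$ and $d\ge(\log\frac1\epsilon)^{C\log\log\log(1/\epsilon)}$. There is a class $\mathcal F$ with $|\mathcal F|\le2^d$ that has $(\lfloor cd/\epsilon^2\rfloor,7\epsilon)$-twins.

**Theorem 1 (Per-Task Sample Complexity of VC Classes).** Under the assumptions of Lemma 4,
$$\sup_{\mathcal H\text{ finite},\ \mathrm{VC}(\mathcal F)\le d}n^*(\mathcal H,\mathcal F,\epsilon)=\Theta\!\left(\frac d{\epsilon^2}\right).$$
The lower bound holds already with $|\mathcal H|=2$ and $|\mathcal F|\le2^d$.

Twins also limit bias correction within a single task.

**Corollary 1 (Minimum Bias).** Let $n$ be sufficiently large, and let $(\log n)^{C\log\log\log n}\le d\le n$. There is a class $\mathcal F$ on a finite domain, with $|\mathcal F|\le2^d$, such that every real statistic $G$ of $n$ examples satisfies
$$\sup_P\Big|\mathbb E_{P^{\otimes n}}[G]-\min_{f\in\mathcal F}P(f(z)\ne y)\Big|\ge c\sqrt{d/n}.$$

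These results are proved in Appendix D. The minimum training error has bias $O(\sqrt{d/n})$. Cross-validation, the jackknife and polynomial corrections as in Example 1 thus gain at most a constant factor in the worst case.

The class in Theorem 1 was built for the purpose. We next show that halfspaces are almost as hard.

## VI. Converse Result for Halfspaces over Linear Representations

We can no longer choose the heads, so the task itself must force a good halfspace to spell out a certificate. We treat the coordinates of the weight vector as *digits* in $[R]$. The first lemma lets a task reward an arbitrary Boolean function of $r$ digits. The reward is roughly the inverse square root of the size of the truth table.

**Lemma 5 (Table Lookup).** For every $\varphi:[R]^r\to\{0,1\}$ there is a balanced distribution $P_\varphi$ on a fixed finite subset of $\mathbb R^r\times\{\pm1\}$, whose probabilities are polynomials of degree at most two in the values of $\varphi$. Every halfspace $(a,a_0)$ satisfies
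$$\mathbb E_{P_\varphi}\big[y\,\mathrm{sign}(\langle a,z\rangle-a_0)\big]\le\kappa_0+\kappa\,\varphi(\hat a),\qquad\kappa=\frac1{2r^2R^3\sqrt{2R^r}},$$
with equality when $a\in[R]^r$ and $a_0=1$. Here $\kappa_0$ depends only on $r$ and $R$. If $a_0>0$, then $\hat a$ rounds each coordinate of $a/a_0$ to the nearest element of $[R]$, with ties rounded down. Otherwise $\hat a=(1,\dots,1)$.

The second lemma checks a certificate using tables that are not much larger than $D$.

**Lemma 6 (Local Verifier).** Let $b_i=2^{12}$ for all $i$. There are $W\le A^C$ Boolean tests, on eight input digits and at most $A^C$ private digits, with these properties.

(i) Each test reads $r$ fixed digits, where $R^r\le DR^C$. For given values of these digits, its outcome depends on at most one entry of $X$.

(ii) Let $s'$ be the parity of the sum of the input digits. The maximum number of tests passed, over all settings of the private digits, is $W$ if $s'$ has a certificate with all leaves true. Otherwise it is $W-1$.

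**Theorem 2 (Converse for Halfspaces).** Let $\epsilon\le\epsilon_0$ and $2\le\beta\le\log(1/\epsilon)$. If $k\ge\beta^C$ and $p\ge2k$, then
$$n^*(\mathcal H_{p,k},\mathcal F_k,\epsilon)\ge\frac{k}{\beta^{C}\,\epsilon^{2-1/\beta}}.$$

Appendix E proves both lemmas and the theorem. Taking $\beta=\log(1/\epsilon)$ or $\beta=k^{1/C}$, and using (1), gives the following.

**Corollary 2 (Per-Task Sample Complexity of Halfspaces).** Let $p\ge2k$ and $\epsilon\le\epsilon_0$. If $k\ge\log^C(1/\epsilon)$, then
$$\frac{k}{2\epsilon^2\log^C(1/\epsilon)}\le n^*(\mathcal H_{p,k},\mathcal F_k,\epsilon)\le O\!\left(\frac k{\epsilon^2}\right).$$
If $2^C\le k\le\log^C(1/\epsilon)$, then $n^*(\mathcal H_{p,k},\mathcal F_k,\epsilon)\ge\epsilon^{-2+k^{-1/C}}$.

## VII. Concluding remarks

*Conclusion.* In the worst case, more tasks cannot compensate for small tasks in proper agnostic metalearning. Once the heads are moderately rich, each task must be large enough for its own head to be learned. This holds up to a constant factor for VC classes and up to logarithmic factors for halfspaces. The contrast with the realizable case is between $\widetilde\Theta(k/\epsilon^2)$ and $k+2$ examples per task.

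*Future Work.* Our bounds do not identify the exact exponent of $1/\epsilon$ for a fixed $k$, and we have not optimized the constants, which are very large. They concern metalearners that output a member of $\mathcal H$, and they make no claim about improper ones. The hard tasks are also very noisy. It would be useful to know how the answer changes when the best representation has small error.

## References

[1] J. Baxter, "A model of inductive bias learning," *J. Artif. Intell. Res.*, vol. 12, 2000.

[2] A. Maurer, M. Pontil, and B. Romera-Paredes, "The benefit of multitask representation learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] N. Tripuraneni, C. Jin, and M. I. Jordan, "Provable meta-learning of linear representations," in *ICML*, 2021.

[4] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman, "Metalearning with very few samples per task," in *COLT*, 2024. arXiv:2312.13978.

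[5] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *NeurIPS*, 2017.

[6] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[7] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *CRYPTO*, 2016.

[8] M. Bun and J. Thaler, "A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$," in *FOCS*, 2017.

[9] A. A. Sherstov, "The approximate degree of DNF and CNF formulas," in *STOC*, 2022. arXiv:2209.01584.

[10] R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff, "Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity," arXiv:2607.20393, 2026.

[11] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

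[12] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[13] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *CRYPTO*, 1984.

[14] A. Bogdanov, K. Obata, and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," in *FOCS*, 2002.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[16] N. Alon, O. Goldreich, and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inform. Process. Lett.*, vol. 88, 2003.

[17] A. A. Razborov and A. A. Sherstov, "The sign-rank of $\mathrm{AC}^0$," *SIAM J. Comput.*, vol. 39, 2010.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $n,\ T$ | examples per task, number of tasks |
| $d,\ k,\ p$ | VC dimension, representation dimension, feature dimension |
| $\mathrm{cor}(P)$ | best correlation of a head with the label |
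| $N,\ D,\ R$ | length of an encoding, its privacy threshold, and their ratio |
| $A$ | $2+\log D/\log R$ |
| $\ell,\ L_i,\ D_i$ | number of rounds, length at level $i$, privacy threshold at level $i$ |
| $q_i,\ b_i$ | field size and number of shares in round $i$ |
| $w,\ \zeta$ | leaves of a certificate, guaranteed fraction of false leaves for the wrong bit |
| $m,\ \mathcal C$ | number of copies, code that ties them together |

## Appendix B. From Twin Priors to Metalearning

*Proof of Proposition 1.* Write $\gamma_0$ and $\gamma_1$ for the means of $\mathrm{cor}(P)$ under $\Pi_0$ and $\Pi_1$. Call $1-2\,\mathrm{err}(\mathcal Q,h)$ the *gain* of $h$.

In each part we build metadistributions $\mathcal Q_1,\mathcal Q_2$ with two properties. The $n$ examples of a random task have the same law under both, and no representation is $\epsilon$-optimal for both. With at most $n$ examples per task, the output of any algorithm then has the same law in the two cases, for every $T$. It cannot succeed with probability $2/3$ in both.

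(a) Let $\mathcal X=\mathcal Z^2$, and let $h_1,h_2$ be the coordinate maps. A task of type $i$ with payload $P$ draws $(z,y)\sim P$, puts $z$ in coordinate $i$, and puts a fixed point in the other coordinate. Under $\mathcal Q_j$ the type is uniform. The payload is drawn from $\Pi_1$ if $i=j$ and from $\Pi_0$ otherwise.

The laws of the data agree by Definition 2. Since payloads are balanced, the gain of $h_i$ under $\mathcal Q_j$ is $\gamma_1/2$ if $i=j$ and $\gamma_0/2$ otherwise. The wrong representation therefore has excess error at least $\gamma/4$.

(b) Let $E_1,E_2\subseteq\mathbb R^p$ be orthogonal copies of $\mathbb R^k$, and fix a noise scale $\sigma$. Under $\mathcal Q_j$, choose $i\in\{1,2\}$ uniformly, and then choose one of two kinds of task uniformly.

- *Payload task.* Draw $P$ as in (a). An example is $(z+\sigma\Gamma,y)$, where $(z,y)\sim P$ is placed in $E_i$ and $\Gamma$ is standard Gaussian on $E_i^\perp$.
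- *Probe task.* Draw a uniform unit vector $v\in E_i$. An example is $(yv+\sigma\Gamma,y)$, where $y$ is uniform and $\Gamma$ is standard Gaussian on $v^\perp$.

The laws of the data again agree. A linear map matters only through its row space $V$: the available classifiers are the halfspaces with normal in $V$. Conditioned on $\Gamma$, any such classifier is a halfspace in $z$. Its correlation on a payload task is therefore at most $\mathrm{cor}(P)$. The choice $V=E_j$ has gain at least $(1+\gamma_1)/4$ under $\mathcal Q_j$.

Suppose that, along a sequence $\sigma\to\infty$, some $V_\sigma$ is $\epsilon$-optimal for both metadistributions. Enlarging $V_\sigma$ can only help, so assume that it has dimension $k$. By compactness, pass to a subsequence on which $V_\sigma\to V$.

Every task above has examples $(x_0+\sigma\Gamma,y)$, where $x_0$ is bounded and lies in a subspace $U$, the noise $\Gamma$ is Gaussian on $U^\perp$, and $\mathbb E y=0$. Take a unit normal $a$, and let $a^\perp$ be its component in $U^\perp$. Averaged over $\Gamma$, the prediction is a function of $\langle a,x_0\rangle$ with Lipschitz constant at most $1/(\sigma\|a^\perp\|)$. Since $\mathbb Ey=0$, the correlation is at most $\max\|x_0\|/(\sigma\|a^\perp\|)$. If $V\cap U=\{0\}$, then $\|a^\perp\|$ is eventually bounded below over unit vectors $a\in V_\sigma$. In that case the best correlation on the task tends to zero.

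There are two cases.

- If $V\notin\{E_1,E_2\}$, almost every probe direction lies outside $V$. By dominated convergence, the limit superior of the gain is at most $(\gamma_0+\gamma_1)/4\le(1+\gamma_0)/4$.
- If $V=E_i$, let $j\ne i$. Both kinds of task with index $j$ contribute zero in the limit. The limit superior of the gain under $\mathcal Q_j$ is again at most $(1+\gamma_0)/4$.

In both cases the excess error under one of the metadistributions is at least $\gamma/8-o(1)$, a contradiction. Hence every sufficiently large $\sigma$ works. $\square$

## Appendix C. Properties of the Encoding

We begin with a one-dimensional lemma. Its reweighting step is due to Wu and Yang [15].

**Lemma 7 (Matching Weights).** Let $K\ge1$ be an integer, let $0<\eta<1/2$, and put $t_{\max}=1+4K^2/\eta^2$. There are distributions $\nu_0,\nu_1$ on $\{0\}\cup[1,t_{\max}]$, with mean one and equal moments up to order $K$, such that $\nu_0(\{0\})\ge1-2\eta$ and $\nu_1(\{0\})\le2\eta$.

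*Proof.* Suppose that a polynomial $u$ of degree at most $K$ approximates $1/t$ on $[1,t_{\max}]$ with uniform error $E\le1$. Then $|u|\le2$ there, and Markov's inequality for polynomials [11] gives $|u'|\le4K^2/(t_{\max}-1)=\eta^2$. Comparing the points $t=1$ and $t=1/\eta$ yields $1-\eta\le2E+\eta$. So the best error is at least $1/2-\eta$.

By the Hahn–Banach theorem, some signed measure of total variation one annihilates these polynomials and integrates $1/t$ to at least $1/2-\eta$. Twice its positive part and twice its negative part are probability measures $\nu_1',\nu_0'$ with equal moments up to order $K$. Their integrals of $1/t$ lie in $[0,1]$ and differ by at least $1-2\eta$.

Let $\nu_b(dt)=\nu'_b(dt)/t$ on $[1,t_{\max}]$, and put the remaining mass at $0$. For $j\ge1$, the $j$th moment of $\nu_b$ is the $(j-1)$th moment of $\nu'_b$. All the claims follow. $\square$

*Proof of Lemma 1.* Put $\Lambda=q^{22}$, $M=q^{24}$, $K=q^5$ and $\eta=q^{-3}$, so that $t_{\max}\le5q^{16}$. Draw independent weights, with $t_\lambda\sim\nu_1$ for $\lambda\in S$ and $t_\lambda\sim\nu_0$ otherwise. Say that they *overflow* if $\sum_\lambda t_\lambda>2\Lambda$. By the Chernoff bound, this has probability at most $e^{-\Lambda/(3t_{\max})}\le e^{-q^6/15}$.

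On overflow, output $M$ blanks. Otherwise output $M$ independent entries, each equal to $\lambda$ with probability $t_\lambda/(2\Lambda)$ and to $\bot$ with the remaining probability. Call the resulting law $\mathrm{List}'(S)$. We make its privacy exact by a Fourier correction, as in [16], [17].

Identify the alphabet with $\mathbb Z_{\Lambda+1}$, with $\bot=0$. Let $\chi=\prod_j\chi_j$ be a nontrivial character of $\mathbb Z_{\Lambda+1}^M$ with at most $K$ nontrivial factors. Define
$$\Phi_\chi(t)=\prod_{j:\ \chi_j\ne1}\Big(1+\sum_\lambda\frac{t_\lambda}{2\Lambda}(\chi_j(\lambda)-1)\Big).$$
This polynomial has degree at most $K$, so $\mathbb E\Phi_\chi$ does not depend on $S$. It equals the conditional mean of $\chi$ when there is no overflow, and $|\Phi_\chi|\le(1+t_{\max})^K$ always. Hence $\Delta_S(\chi)\triangleq\mathbb E\Phi_\chi-\mathbb E_{\mathrm{List}'(S)}\chi$ satisfies
$$|\Delta_S(\chi)|\le2(1+t_{\max})^Ke^{-q^6/15}.$$
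There are at most $(1+M\Lambda)^K$ such characters. For large $q$, it follows that
$$\sum_\chi|\Delta_S(\chi)|\le e^{O(q^5\log q)-q^6/15}\le\eta .$$
The function $1+\frac{1-\eta}\eta\sum_\chi\Delta_S(\chi)\bar\chi$ is real, by conjugate symmetry. It is also nonnegative and has uniform mean one. It is therefore the density of a distribution $U_S$ relative to the uniform law. Set
$$\mathrm{List}(S)=(1-\eta)\,\mathrm{List}'(S)+\eta\,U_S.$$
Each $\chi$ above now has mean $(1-\eta)\mathbb E\Phi_\chi$, which proves (i).

Property (ii) fails for $\lambda$ only in one of four events. The component $U_S$ is used with probability $\eta$. Overflow has probability at most $\eta$. The weight $t_\lambda$ is zero for a member, or nonzero for a nonmember, with probability at most $2\eta$. A label of weight at least one is missed with probability at most $e^{-M/(2\Lambda)}\le\eta$. The total is at most $5\eta$. $\square$

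*Proof of Lemma 2.* Choose the partitions independently and uniformly. Revealing elements one at a time shows that any $a\le L/2$ specified edges are all present with probability at most $(2B/L)^a$. The graph has at most $2L$ vertices. With $a=\lceil3v/2\rceil$, the probability that some $v$ vertices span $a$ edges is at most
$$\binom{2L}{v}\binom{v^2}{a}\Big(\frac{2B}L\Big)^a\le\Big(\frac{2eL}v\Big)^v\Big(\frac{4Bv}L\Big)^{3v/2}=\Big(16e\sqrt{B^3v/L}\Big)^v\le0.44^v .$$
The sum over $v\ge1$ is less than one. $\square$

*Verification of (2) and (3).* If $b_i\le q_i$, then $\rho_{i-1}q_i\le\rho_i\le\rho_{i-1}q_i^2$. Therefore
$$1.01\log q_i-1\le\log q_{i+1}\le1.02\log q_i+1.$$
For large $R_0$ we also have $13+2\log i\le1.005^{i-1}(\log q_1)/100$ for every $i$. Now (2) follows by induction.

A second induction gives $L_{i-1}=\rho_{i-1}D_{i-1}$ for $i\le\ell$. Since $\rho_{i-1}\ge q_i^{100}$ and $b_i\le q_i$, we obtain $L_i\ge q_i^{96}D_i$. In particular, $q_i^{21}$ divides the power of two $L_i$. Next,
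$$N/L_i\ge\prod_{i'<i}b_{i'}q_{i'}^3\ge\rho_{i-1}/R\ge q_i^{100}/R.$$
Finally, if $\ell\ge2$, then $\log D\ge\log q_{\ell-1}\ge1.005^{\ell-2}(\log R)/200$. This gives $\ell=O(\log A)$. $\square$

By (3), the conclusion of Lemma 2 at level $i$ applies to all sets of at most $10^4D_i$ vertices. The next two proofs use it only in this range.

*Proof of Proposition 2.* Fix a set $I$ of fewer than $D_{i-1}=K_iD_i$ positions at level $i-1$. Call a block *open* if its list contains at least $K_i$ positions of $I$. The number $o$ of open blocks is less than $D_i$.

Let $J\subseteq[L_i]$ be the set of entries with at least four shares in open blocks. Then $|J|\le o$. Otherwise $o+1$ members of $J$ and the open blocks would form $2o+1$ vertices spanning at least $4(o+1)$ edges, contradicting Lemma 2.

Given the polynomials, the lists are independent. By Lemma 1(i), the positions of $I$ in a block that is not open have a fixed law. The remaining positions depend only on the shares in open blocks. These shares are independent across entries $j$, and they are uniform for $j\notin J$, because any three shares of an entry are uniform.

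Thus the law of $X^{i-1}_I$ given $X^i$ depends only on $X^i_J$, where $J$ is determined by $I$ and $|J|<D_i$. Apply this for $i=1,\dots,\ell$. Since $D_\ell=1$, the last set is empty. $\square$

*Proof of Proposition 3.* **Counting.** A node at level $i$ makes one of at most $q_i^3\,2^{b_i}q_i^{24b_i}\le q_i^{26b_i}$ choices. There are $w/\prod_{i'\le i}(b_{i'}-64)$ such nodes, and $b_i-64\ge b_i/2\ge2^{11}$. By (2), the logarithm of the number of certificates is at most
$$52\,w\sum_{i\ge1}2^{-11(i-1)}\,1.1^{i-1}\log q_1\le w\log R .$$

**Bad entries.** No entry at level $0$ is bad. At level $i\ge1$, a share $u_j(\alpha)$ is *faulty* if its list omits its label, or contains a different label with first component $\mathrm{rk}_\alpha(j)$. A share is *spoiled* if it is faulty or if its list contains a bad entry. An entry is *bad* if at least $64$ of its shares are spoiled.

We show by induction on $i\ge1$ that, for every $U\subseteq[L_i]$ with $|U|\le31^{\ell-i}$,
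$$\Pr\big(\text{all entries in }U\text{ are bad}\ \big|\ X^i\text{ and all earlier randomness}\big)\le q_i^{-30|U|}.\tag{5}$$
Write $q=q_i$. There are at most $b_i^{64|U|}\le q^{|U|}$ ways to select $64$ shares of each entry in $U$. Fix one selection. It gives $64|U|$ edges on at most $65|U|\le65\cdot31D_i$ vertices. By Lemma 2, these edges meet at least $31|U|$ distinct blocks. Keep one selected share in each of exactly $31|U|$ blocks.

Given the polynomials, the kept shares are faulty independently. Each is faulty with probability at most $q\cdot5q^{-3}\le1/(2q)$, by Lemma 1(ii).

Now condition on all of round $i$. If $i\ge2$, then by induction and (2), the probability that $v$ specified kept blocks each contain a bad entry is at most $(q^{24}q_{i-1}^{-30})^v\le(2q)^{-v}$. If $i=1$, there are no such entries. Summing over the two possible reasons for each kept share, all of them are spoiled with probability at most $q^{-31|U|}$. A union bound over the selections proves (5).

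In particular, $X_1^\ell$ is bad with probability at most $0.01$. Assume that it is not bad.

**Completeness.** At an entry that is not bad, choose its true polynomial and $b_i-64$ unspoiled shares. The label of each such share occurs in its list, at an entry that is not bad. Recursing gives a certificate in which every claim is true.

In this certificate, the position and label of a node determine the entry of its parent and the evaluation point used. Induction from the root shows that nodes at the same level concern distinct entries. This proves (i).

**Soundness.** Consider a certificate for a false claim about an entry $j$ that is not bad. Its polynomial $u$ differs from $u_j$, so they agree on at most $27$ points. At most $63$ shares are spoiled. For every other chosen point $\alpha$, the label $(\mathrm{rk}_\alpha(j),u(\alpha))$ is absent from the list, and the list has no bad entry.

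At least a fraction $1-90/(b_i-64)$ of the children are therefore false claims about entries that are not bad. Induction on the level proves (ii). $\square$

*Proof of Lemma 3.* Apply Lemma 2 with $L=m$, $b=8$ and $B=64$. Assign one input to each of the $m/8$ blocks, and let output $g$ be the sum of the inputs of the blocks containing $g$.

Take a nonempty set $U$ of at most $c_0m$ outputs, and suppose that it meets $o$ blocks. Lemma 2 gives $8|U|<\frac32(|U|+o)$, so $o>4|U|$. Some block therefore contains exactly one member of $U$, and the outputs in $U$ do not sum to zero. It follows that any $c_0m$ or fewer coordinates of $\mathbf s$ are uniform under $\mu_1$, as they are under $\mu_0$.

A set of at most $c_0mD$ entries contains $D$ or more entries from at most $c_0m$ copies. By Proposition 2, its law given $\mathbf s$ depends only on the bits of those copies. This proves (i).

For (ii), the sub-Gaussian maximal inequality bounds the expectation by $\frac12+\sqrt{\ln|\mathcal C|/(2m)}$. This is below $3/4$, since $|\mathcal C|\le2^{m/8}$. $\square$

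## Appendix D. Converse for VC Classes

*Proof of Lemma 4.* **Parameters.** Fix $R$ to be the least admissible power of two, an absolute constant. Let $b_i$ be the least power of two that is at least $2^{12}i^2$. Then
$$\zeta\ge1-\sum_{i\ge1}\frac{180}{2^{12}i^2}\ge0.9 .$$
Also $w\le2^{13\ell}(\ell!)^2$. For large $D$, (3) therefore gives
$$w\le(\log D)^{O(\log\log\log D)}.\tag{6}$$
Thus $w/N\to0$ as $D\to\infty$. Doubling $D$ does not decrease $w$, so it reduces $w/N$ by a factor of at most two. For small $\epsilon$ we can therefore choose $D$ with
$$10^4\epsilon^2\le w/N<2\cdot10^4\epsilon^2.\tag{7}$$
By (6) and (7), $D\le\epsilon^{-O(1)}$. Using (6) again, the assumption on $d$ gives $d\ge128\,w\log R$. Put
$$m=64\Big\lfloor\frac d{128\,w\log R}\Big\rfloor\ge\frac d{4w\log R}.$$

**Tasks.** Let $\Omega=[N]\times\Sigma_0$ be the set of claims at level $0$, and let $\mathcal Z=[m]\times\{\pm1\}^\Omega$. For $(g,z)\in\mathcal Z$, put
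$$\psi_g(z)=\frac1{\sqrt N}\sum_{j=1}^Nz_{(j,X^{(g)}_j)}.$$
Under uniform $z$ we have $\mathbb E\psi_g=0$ and $\mathbb E\psi_g^2=1$. Hence
$$\tfrac12\big(1+y\,\psi_g(z)\big)^2$$
is a probability density relative to the uniform law of $(g,z,y)$. Call the resulting distribution $P_{\mathbf X}$. This family is balanced and quadratic, and
$$\mathbb E_{P_{\mathbf X}}[yf(g,z)]=\mathbb E_{g,z\text{ uniform}}[f(g,z)\psi_g(z)].$$

**Heads.** A head is specified by a word $\mathbf c\in\mathcal C$ and, for each $g$, a certificate for $c_g$ with $w$ distinct leaves. On input $(g,z)$, it returns the sign of the sum of the coordinates of $z$ indexed by the leaves of the $g$th certificate. By Proposition 3,
$$\log|\mathcal F|\le m/8+mw\log R\le d .$$

Let $S_w$ be a sum of $w$ independent signs. By symmetry, the head has linear Fourier coefficient $\mathbb E|S_w|/w$ on each of its leaves and zero on every other coordinate. Its correlation therefore equals $\theta$ times its overall fraction of true leaves, where
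$$\theta=\frac{\mathbb E|S_w|}{\sqrt N}\ge\sqrt{\frac w{3N}}\ge57\epsilon .$$
Here we used Hölder's inequality, the bound $\mathbb ES_w^4\le3w^2$, and (7).

**The gap.** Under $\mu_1$, choose $\mathbf c=\mathbf s$ and use a true certificate in every sound copy. This gives $\mathbb E\,\mathrm{cor}(P_{\mathbf X})\ge0.99\,\theta$.

Under $\mu_0$, a sound copy with $c_g\ne s_g$ has at most a fraction $0.1$ of true leaves. Lemma 3(ii) then gives $\mathbb E\,\mathrm{cor}(P_{\mathbf X})\le(0.75+0.1+0.01)\,\theta$.

The gap is at least $0.13\,\theta\ge7\epsilon$. By (7) and the choice of $m$,
$$\frac{c_0mD}2\ge\frac{c_0}2\cdot\frac d{4w\log R}\cdot\frac w{2\cdot10^4R\,\epsilon^2}\ge\frac{cd}{\epsilon^2}.$$
By (4), the laws of $P_{\mathbf X}$ under $\mu_0$ and $\mu_1$ are the required twins. $\square$

*Proof of Theorem 1.* The lower bound follows from Lemma 4 and Proposition 1(a), since $\mathrm{VC}(\mathcal F)\le\log|\mathcal F|$. The upper bound is (1), since $d\ge\log(1/\epsilon)$. $\square$

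*Proof of Corollary 1.* Apply Lemma 4 with $\epsilon=c'\sqrt{d/n}$, for a small absolute constant $c'$. Its assumptions hold for large $n$, and it gives $(n,7\epsilon)$-twins. The statistic $G$ has the same mean under the two priors, while the mean optimal errors differ by at least $3.5\epsilon$. So the bias is at least $1.75\epsilon$ at some distribution in their supports. $\square$

## Appendix E. Converse for Halfspaces

*Proof of Lemma 5.* For $\xi\in\mathbb R^r$ and $0<\theta<\theta'$, the *dipole* $(\xi,\theta,\theta')$ puts mass $1/2$ on each of the examples $(\xi/\theta,+1)$ and $(\xi/\theta',-1)$. A halfspace with $a_0=1$ has correlation $\mathbf 1\{\theta\le\langle a,\xi\rangle<\theta'\}$ with this dipole. A halfspace with $a_0\le0$ has correlation at most zero. Reversing the labels negates the correlation. Whenever $a_0>0$, we rescale so that $a_0=1$.

**The anchor.** Let $\tau=1/(4rR)$. Call a coordinate of $a$ *aligned* if it lies in $[v-\tau,v+\tau)$ for some $v\in[R]$. The anchor is the uniform mixture of the dipoles $(e_j,v-\tau,v+\tau)$ over $j\in[r]$ and $v\in[R]$, where $e_j$ is a standard basis vector. When $a_0=1$, its correlation is the number of aligned coordinates divided by $rR$.

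**The table.** Put $S=R^r$, $V=rR^2$ and $\mathrm{cas}(v)=\cos(2\pi v/R)+\sin(2\pi v/R)$. The Hartley functions $a\mapsto\mathrm{cas}\langle\xi,a\rangle$, for $\xi\in[R]^r$, form an orthonormal basis under the uniform law on $[R]^r$. Write
$$\varphi(a)=\sum_\xi\hat\varphi(\xi)\,\mathrm{cas}\langle\xi,a\rangle,\qquad\psi(\xi,v)=\sqrt{S/2}\ \hat\varphi(\xi)\,\mathrm{cas}(v)\quad(v\in[V]).$$
By Parseval's identity, the average of $\psi^2$ over $(\xi,v)$ is at most one.

Give the dipole $(\xi,v-\frac12,v+\frac12)$ weight $(1+\psi(\xi,v))^2/(4SV)$. Give its reversal weight $(1-\psi(\xi,v))^2/(4SV)$. These weights sum to at most one. Put the remaining mass on the origin, with a uniform label. Every weight is a polynomial of degree at most two in the values of $\varphi$.

Suppose that $a_0=1$ and all coordinates are aligned. Then $|\langle a-\hat a,\xi\rangle|\le1/4$ and $\langle\hat a,\xi\rangle\in[V]$. The correlation with the table is therefore
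$$\frac1{SV}\sum_\xi\psi(\xi,\langle\hat a,\xi\rangle)=\frac{\varphi(\hat a)}{V\sqrt{2S}}.$$

**The mixture.** Let $P_\varphi$ give weight $\omega=1/(2rR)$ to the table and weight $1-\omega$ to the anchor. Put $\kappa_0=(1-\omega)/R$. If $a_0=1$ and all coordinates are aligned, the correlation is exactly $\kappa_0+\kappa\varphi(\hat a)$. In every other case it is at most
$$(1-\omega)\frac{r-1}{rR}+\omega\le\kappa_0 .\qquad\square$$

*Proof of Lemma 6.* All certificates have the same tree shape, with at most $2^{12\ell+1}\le A^C$ nodes. Give each node two fields, for the index $j$ and the symbol $\sigma$ of its claim. Give each internal node further fields for its three low coefficients, its set of evaluation points, and one list position per child.

Store a field with $F$ possible values in $\lceil\log_RF\rceil$ digits. Decode the digits by a fixed surjection, and fix one canonical digit string for each value. At the root, $j=1$ and $\sigma$ is the parity of the eight input digits.

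There are two kinds of test.

- For each digit of the claim at a non-root node, check that it equals the corresponding canonical digit of the claim prescribed by the parent.
- For each leaf, check that $X_j=\sigma$.

All these tests can be passed exactly when $s'$ has a certificate with all leaves true.

Add a flag digit that every test reads. When the flag differs from $1$, all the tests above pass automatically. Add one last test, which checks that the flag equals $1$. This proves (ii).

Consider a test of the first kind whose parent node is at level $i$. It reads five fields of the parent, of sizes at most $L_i$, $q_i^{25}$, $q_i^3$, $2^{b_i}\le R$ and $q_i^{24}$, and a constant number of other digits. By (3), the product of these sizes is at most $R^2N$. Rounding a field up to whole digits costs a factor of at most $R$. A leaf test reads two fields, of sizes $N$ and $|\Sigma_0|\le R$, and the flag.

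Hence every test reads at most $r$ digits, with $R^r\le DR^C$. Pad with dummy digits so that each test reads exactly $r$. Since $r=O(A)$, the numbers of tests and of private digits are at most $A^C$. Only leaf tests depend on $X$, and for given digits they depend on one entry. $\square$

*Proof of Theorem 2.* **Twins.** Fix $R$ and $D$ for now, and let $k_0\le A^C$ be the number of private digits in Lemma 6. Assume $k\ge128k_0$, and put $m=64\lfloor k/(128k_0)\rfloor\ge k/(4k_0)$.

Reserve $m/8$ coordinates of $\mathbb R^k$ for the inputs of the map in Lemma 3, and $k_0$ further coordinates for each of the $m$ copies. Copy $g$ runs the verifier on $X^{(g)}$. Its input digits are the eight coordinates that feed output $g$.

For each of the $mW$ tests, place the distribution $P_\varphi$ of Lemma 5 on the $r$ coordinates that the test reads, where $\varphi$ is the truth table of the test. Set all other coordinates to zero. Let $P_{\mathbf X}$ be the uniform mixture of these distributions. This family is balanced and quadratic.

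The rounding in Lemma 5 is coordinatewise, so it is consistent across tests. The best halfspace may therefore be taken to have $a\in[R]^k$ and $a_0=1$. By Lemma 6(ii),
$$\mathrm{cor}(P_{\mathbf X})=\kappa_0+\frac{\kappa(W-1)}W+\frac\kappa W\max_{\mathbf c\in\mathcal C}\frac1m\sum_{g=1}^m\mathbf 1\{c_g\text{ has a certificate with all leaves true in }X^{(g)}\}.$$
By Proposition 3 and Lemma 3(ii), the maximum has mean at least $0.99$ under $\mu_1$ and at most $0.76$ under $\mu_0$. With (4), we obtain $(\lfloor c_0mD/2\rfloor,\kappa/(5W))$-twins for $\mathcal F_k$.

Lemmas 5 and 6 give $\kappa/(40W)\ge D^{-1/2}(AR)^{-C_1}$ for an absolute constant $C_1$. Proposition 1(b) now yields
$$n^*(\mathcal H_{p,k},\mathcal F_k,\epsilon)\ge\frac{c_0kD}{8k_0}\qquad\text{whenever}\qquad D<\epsilon^{-2}(AR)^{-2C_1}.\tag{8}$$

**Parameters.** Let $R$ be the least power of two that is at least $\max\{R_0,\epsilon^{-1/(2C_1\beta)}\}$. Put $\bar A=2+4C_1\beta$, and let $D$ be the largest power of two strictly below $\epsilon^{-2}(\bar AR)^{-2C_1}$. Since $D\le\epsilon^{-2}$, we have $A\le\bar A$, so the condition in (8) holds.

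Because $\beta\ge2$, absolute constants can be absorbed into powers of $\beta$. Thus
$$D\ge\epsilon^{-2+1/\beta}\beta^{-O(1)}\qquad\text{and}\qquad k_0\le\beta^{O(1)}.$$
Since $2\le\beta\le\log(1/\epsilon)$, the first bound gives $D\ge2$ for $\epsilon\le\epsilon_0$. The second gives $k\ge128k_0$ when $k\ge\beta^C$ with $C$ large enough. Substituting both bounds into (8) proves the theorem. $\square$
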